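# Differentiable Linearized ADMM without Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable Linearized ADMM (D-LADMM) unrolls linearized ADMM into a network with learnable weights and entrywise step sizes. Its main guarantee, due to Xie et al. (2019), is that some admissible parameters give linear convergence when an error bound holds. We strengthen both sides of this statement, for the same network and the same parameter set. For convex objectives that are sums over the samples, no error bound is needed: some parameters give linear convergence, at an explicit rate that does not depend on the objective. For objectives that are sums over the entries, a depth of $9\min\{m,d\}+3$ suffices for every accuracy, where $m\times d$ is the size of the constraint matrix. This depth is optimal up to a constant factor when only the step sizes are learned. For separable piecewise linear objectives, including all linear programs, even parameters drawn at random without seeing the objective or the data attain any prescribed asymptotic rate, almost surely.

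## 1. Introduction

Learning-based optimization turns the iterations of a solver into the layers of a trainable network (Gregor and LeCun, 2010). Its guarantees are usually proved by keeping the network close to the original solver. They therefore inherit that solver's assumptions and its type of convergence. Can the learnable parameters provably do more?

We study this question for the problem

$$\min_{Z,E}\ f(Z)+g(E)\quad\text{s.t.}\quad AZ+E=X, \tag{1}$$

where $A\in\mathbb R^{m\times d}$, $X\in\mathbb R^{m\times n}$, and $f,g$ are proper, closed and convex. The columns of $X$ are the samples. We always assume that the set $\Omega^*$ of KKT triples $(Z,E,\lambda)$ is nonempty.

Xie et al. (2019) introduced D-LADMM and analyzed it on (1). Their Theorem 3 assumes an error bound condition (EBC): along the iterates, the distance to $\Omega^*$ after one fixed-parameter step is eventually at most a constant times the length of that step. It concludes that some admissible parameters give linear convergence, with an unspecified factor. Two questions remain.

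1. Can the learnable parameters take the place of the EBC?
2. Is linear convergence the best that the architecture allows?

Our contributions are as follows.

- **Linear convergence without an error bound.** Let $f,g$ be any convex sums over the samples, and let the weights deviate from $A$ by any fixed $\sigma>0$. Then some parameters give a linear rate that depends only on $\sigma/\|A\|$ and $n$. If no optimal multiplier has a zero column, every rate is attainable (Theorem 1).
- **Every accuracy at a fixed depth.** If $f,g$ are sums over the entries, then $9\min\{m,d\}+3$ layers reach any accuracy, with all weights equal to $A$ (Theorem 2). With these weights, $\min\{m,d\}$ layers can be necessary.
- **Every rate with data-independent parameters.** For separable piecewise linear problems, a random parameter sequence that depends only on $A$ and the target rate attains that rate almost surely. No uniqueness or nondegeneracy is assumed (Theorem 3).

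The parameters in the first two results depend on the instance, and Proposition 1 shows that this cannot be avoided.

Section 2 reviews earlier work. Section 3 gives a warm-up and recalls the network. Section 4 states the lemmas and theorems, and the Appendix proves them.

## 2. Related Work

Linear rates for ADMM with fixed parameters rest on error bounds (Liu et al., 2018). For the closely related primal-dual hybrid gradient method (PDHG) on semidefinite programs, Jiang (2026) shows that uniform local linear convergence is equivalent to such a bound. Linear programs satisfy an error bound. For them, restarts (Applegate et al., 2023) and finite identification (Liu et al., 2026) give better rates, which are still linear.

Among learned methods, Tian et al. (2026) carry the analysis of Xie et al. over to matrix estimation. Lin et al. (2026) prove convergence of ADMM with diagonal penalties whose changes are summable. Unrolled primal-dual networks reach accuracy $\varepsilon$ with size $O(1/\varepsilon)$ on linear programs (Li et al., 2024) and $O(\log(1/\varepsilon))$ on quadratic programs (Yang et al., 2024).

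Two results with instance-dependent parameters are closest to ours. Chen et al. (2021) obtain superlinear convergence of a LISTA variant for sparse recovery. Ran (2023) shows that a metric built from the solution lets ADMM, with exact subproblems and zero initialization, solve an $\ell_1$ problem in one iteration. Theorem 2 shares the idea of fitting a metric to the solution. It covers all separable convex objectives and all starting points, and its layers solve no subproblem involving $A$. We know of no earlier counterpart of Theorem 3.

Several tools are borrowed. The proximal point form of primal-dual iterations is due to He and Yuan (2012), and the polyhedral error bound to Robinson (1981). Obtaining linear progress from proximal steps of prescribed length is the idea behind ball oracles (Carmon et al., 2020; Gruntkowska et al., 2025). Our depth lower bound uses the standard chain construction (Nesterov, 2018).

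**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$, $\circ$ | Frobenius norm, spectral norm, entrywise product |
| $\alpha$, $\mu$, $\rho$ | $\lVert A\rVert$, $\min\{m,d\}$, and $\sigma/(\sigma+\alpha)$ for $\sigma>0$ |
| $\omega$, $v$, $R$ | state $(Z,E,\lambda)$, pair $(Z,\lambda)$, residual $AZ+E-X$ |
| $s(\lambda)$ | $\min_{\lvert x\rvert=1}\lvert\lambda x\rvert$, equal to $\lvert\lambda\rvert$ for one column |
| $C$ | a constant that may change from line to line |

## 3. Differentiable Linearized ADMM

### 3.1 Warm-Up: One Coordinate

Let $h$ be a convex function on $\mathbb R$ that is minimized at $0$, and consider the step $x\mapsto\operatorname{prox}_{th}(x-tF)$. If $xF>0$, the choice $t=x/F$ lands exactly on $0$. This holds however flat $h$ is.

In a primal-dual method centered at a solution, the vector of forces is $F=Sv$ with $S$ skew-symmetric. Hence $\sum_iv_iF_i=0$. Unless all these products vanish, some coordinate can be placed exactly at its optimal value and then frozen. Lemma 4.6 completes this argument by treating the case where they all vanish.

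### 3.2 The Network

The layer analyzed by Xie et al. has parameters $W_k\in\mathbb R^{m\times d}$, $\theta_k\in\mathbb R^{d\times n}$ and $\beta_k\in\mathbb R^{m\times n}$. With $|U|_\theta^2=\langle U,\theta\circ U\rangle$, it is

$$
\begin{aligned}
Z_{k+1}&=\arg\min_Z\ f(Z)+\langle W_k^\top(\lambda_k+\beta_k\circ R_k),Z\rangle+\tfrac12|Z-Z_k|^2_{\theta_k},\\
E_{k+1}&=\arg\min_E\ g(E)+\langle\lambda_k,E\rangle+\tfrac12|AZ_{k+1}+E-X|^2_{\beta_k},\\
\lambda_{k+1}&=\lambda_k+\beta_k\circ R_{k+1}.
\end{aligned}\tag{2}
$$

Parameters are *admissible* if they lie in their set $\mathcal S(\sigma,A)$, defined by

$$\|W-A\|\le\sigma,\qquad \theta,\beta>0,\qquad \langle Z,\theta\circ Z-W^\top(\beta\circ AZ)\rangle>0\quad\text{for all }Z\neq0 .$$

We write $\tau=1/\theta$ entrywise and call $\tau,\beta$ the *steps*. The last condition holds whenever

$$(\max\tau)(\max\beta)\,\alpha(\alpha+\sigma)<1. \tag{3}$$

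A *plain* layer has $W=A$, $\theta\equiv\alpha^2+1$ and $\beta\equiv1$. It is admissible for every $\sigma\ge0$.

## 4. Convergence Analysis

### 4.1 Settings

**Assumption 1.** The columns can be partitioned into $q$ groups such that $f$ and $g$ are sums of functions of the separate groups. For each group with two or more columns, those columns are linearly independent in every optimal multiplier.

The assumption is automatic, with $q=n$, when $f,g$ are sums over the samples. In particular it holds for all $f,g$ when $n=1$. It also holds for all $f,g$, with $q=1$, when the optimal multipliers have full column rank.

We call (1) *separable* if $f$ and $g$ are sums of univariate functions of the entries, so that the activations act entrywise. It is *piecewise linear* if these univariate functions are also polyhedral, with the value $+\infty$ allowed. This class contains all linear programs with constraint matrix $A$, and the $\ell_1$ model in the experiments of Xie et al.

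A *block* is a group of columns under Assumption 1, and a single entry in the separable case. All steps in Section 4.2 are constant on blocks. Let $J^f_\tau$ apply $\operatorname{prox}_{\tau f}$ block by block, acting as the identity where the step is zero. Put $\varphi(\lambda)=g^*(-\lambda)+\langle\lambda,X\rangle$ and define $J_\beta^\varphi$ in the same way. Both maps are nonexpansive.

The optimality condition for $E_{k+1}$ is $X-E_{k+1}\in\partial\varphi(\lambda_{k+1})$. Thus (2) gives

$$Z^+=J^f_\tau\big(Z-\tau\circ W^\top(\lambda+\beta\circ R)\big),\qquad \lambda^+=J^\varphi_\beta(\lambda+\beta\circ AZ^+). \tag{4}$$

A state is *regular* if $\partial f(Z)\ne\emptyset$ and $X-E\in\partial\varphi(\lambda)$. Every layer outputs a regular state. Define the maximal monotone operator

$$M(v)=\big(\partial f(Z)\times\partial\varphi(\lambda)\big)+Sv,\qquad Sv=(A^\top\lambda,-AZ),$$

and let $V^*=M^{-1}(0)$. The points of $\Omega^*$ are the triples $\hat c=(Z_c,X-AZ_c,\lambda_c)$ with $c=(Z_c,\lambda_c)\in V^*$. The quantities $|\omega-\hat c|$ and $|v-c|+|R|$ agree up to factors that depend only on $\alpha$.

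### 4.2 Convergence Properties

We begin with two estimates for ordinary layers.

**Lemma 4.1.** A layer applied to a regular state satisfies $|R^+|\le|R|+\alpha|Z^+-Z|$. If $W=A$ and all steps are at most $\bar t$, then $|\omega^+-\omega^*|\le C(\alpha,\bar t)|\omega-\omega^*|$ for all $\omega^*\in\Omega^*$.

**Lemma 4.2.** From a regular $\omega_0$, plain layers converge to a point of $\Omega^*$, and $|\omega_k-\omega^*|\le C(\alpha)|\omega_0-\omega^*|$ for all $\omega^*\in\Omega^*$. If (1) is piecewise linear, there are $\delta,\kappa>0$, independent of $\omega_0$ and $L\geq 1$, such that

$$\operatorname{dist}(\omega_0,\Omega^*)\le\delta\sqrt L\quad\Longrightarrow\quad\operatorname{dist}(\omega_L,\Omega^*)\le\kappa\operatorname{dist}(\omega_0,\Omega^*)/\sqrt L .$$

Next we introduce three idealized *moves* on pairs $v$. Their steps $\tau,\beta\ge0$ may vanish on some blocks.

- $\mathsf P(W,\tau)$, with $\|W-A\|\le\sigma$, replaces $Z$ by $J^f_\tau(Z-\tau\circ W^\top\lambda)$.
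- $\mathsf D(\beta)$ replaces $\lambda$ by $J^\varphi_\beta(\lambda+\beta\circ AZ)$.
- $\mathsf Q(\tau,\beta)$ is defined for $n=1$ and $\|\operatorname{diag}(\beta)^{1/2}A\operatorname{diag}(\tau)^{1/2}\|\le1$. It outputs $(Z',\lambda'')$, where

$$\lambda'=J^\varphi_\beta(\lambda+\beta\circ AZ),\quad Z'=J^f_\tau\big(Z-\tau\circ A^\top(2\lambda'-\lambda)\big),\quad\lambda''=J^\varphi_\beta(\lambda'+\beta\circ AZ').$$

A *word* is a finite sequence of moves. Its *$\eta$-realization* replaces each move by admissible layers with positive steps $\tau',\beta'$, as follows. Closeness is entrywise, and the weight is $A$ unless stated otherwise.

- For $\mathsf P$, use one layer with weight $W$, $\tau'$ within $\eta$ of $\tau$, and $\beta'\le\eta$.
- For $\mathsf D$, use one layer with $\tau'\le\eta$ and $\beta'$ within $\eta$ of $\beta$. Take $\beta'=\beta$ if $\beta>0$.
- For $\mathsf Q$, use two layers with the same $\beta'$, within $\eta$ of $\beta$. The first has $\tau'\le\eta$, and the second has $\tau'$ within $\eta$ of $\tau$.

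Such layers exist by (3), except for the second layer of $\mathsf Q$. For that layer, admissibility means that the norm in the definition of $\mathsf Q$ is strictly below $1$. We achieve this by shrinking $\tau$ slightly and then raising the zero steps by a sufficiently small amount. Given the blocks, none of these choices involves $f$, $g$ or $X$.

**Lemma 4.3.** Fix a word and a regular starting state. After each move, the pair produced by the $\eta$-realization differs from the ideal pair by $O(\eta)$ as $\eta\to0$. For piecewise linear problems, this bound is uniform over bounded sets of regular starting states.

Let $B$ be open and $v,v'\in B\cap\operatorname{dom}M$. We write *$v\leadsto_Tv'$ in $B$* if words of at most $T$ moves of types $\mathsf P$ and $\mathsf D$ can take $v$ arbitrarily close to $v'$ while staying in $B$. Moves are continuous, so $v\leadsto_Tv'$ and $v'\leadsto_{T'}v''$ imply $v\leadsto_{T+T'}v''$. The next lemma turns this relation into actual layers and also controls $E$.

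**Lemma 4.4.** Let $\omega$ be regular, let $c\in V^*$, and suppose $v\leadsto_Tv'$ in the open ball of radius $2r$ about $c$. For $b\in(0,1]$ and $\eta\in(0,r]$, there are $T+1$ admissible layers leading to a state $\omega^+$ with

$$|v^+-\mathsf D(b)v'|\le\eta,\qquad|R^+|\le|\mathsf D(b)v'-v'|/b+\eta .$$

Every state on the way, including both ends, is within $C(\alpha,T)(r+|R|)$ of $\hat c$.

The remaining three lemmas contain the main arguments. The first uses the freedom in $W$.

**Lemma 4.5.** Let $\sigma>0$, and treat all columns as one block. Let $v\in\operatorname{dom}M$ and $c\in V^*$. The following hold in every open ball about $c$ of radius greater than $\sqrt2|v-c|$.

(a) If $|v-c|<\rho\,s(\lambda_c)/2$, then $v\leadsto_2v'$ for some $v'\in V^*$.

(b) If $n=1$ and $\lambda_c=0$, then $v\leadsto_4v'$, where either $v'\in V^*$ or $|v'-c|\le(1-\rho^2/16)|v-c|$.

The other two use only the entrywise steps, with $W=A$ in every move.

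**Lemma 4.6.** Let (1) be separable with $n=1$. Let $v\in\operatorname{dom}M$ and $c\in V^*$. In every open ball about $c$ that contains $v$, we have $v\leadsto_{9\mu+1}v'$ for some $v'\in V^*$.

**Lemma 4.7.** There is a finite set $\mathcal W$ of words, depending only on $A$, with the following property. For every piecewise linear problem with $n=1$ and every $c\in V^*$, each point in some neighborhood of $c$ is mapped into $V^*$ by a word of $\mathcal W$.

### 4.3 Main Results

The starting point $\omega_0$ is arbitrary in all three theorems.

**Theorem 1 (Linear Rate without an Error Bound).** Let $\sigma>0$ and let Assumption 1 hold.

(i) There are parameters in $\mathcal S(\sigma,A)$, a point $\omega^*\in\Omega^*$ and an instance-dependent constant $C$ such that, for all $k$,

$$|\omega_k-\omega^*|\le C\exp\Big(-\frac{k}{160\,q}\Big(\frac{\sigma}{\sigma+\|A\|}\Big)^2\Big).$$

(ii) Suppose also that no optimal multiplier has a zero column. Then there is a depth $K$ with the following property. For every positive sequence $(\varepsilon_k)$, there are parameters in $\mathcal S(\sigma,A)$ and a point $\omega^*\in\Omega^*$ with $|\omega_k-\omega^*|\le\varepsilon_k$ for all $k\ge K$.

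For separable problems, conclusion (ii) needs neither learned weights nor a condition on the multipliers, and the depth is explicit.

**Theorem 2 (Every Accuracy at a Fixed Depth).** Let (1) be separable. For every positive sequence $(\varepsilon_k)$, there are parameters in $\mathcal S(0,A)$ and a point $\omega^*\in\Omega^*$ such that

$$|\omega_k-\omega^*|\le\varepsilon_k\qquad\text{for all }k\ge9\min\{m,d\}+3 .$$

This depth does not depend on $f$, $g$, $X$, $n$, $\omega_0$ or the conditioning of $A$. The parameters do depend on the instance. The next theorem removes that dependence for piecewise linear problems.

**Theorem 3 (Every Rate with Data-Independent Parameters).** Fix $A$ and a positive sequence $(\varepsilon_k)$. There is a random sequence of parameters in $\mathcal S(0,A)$, shared by all columns and with steps bounded in terms of $A$, that has the following property. For every piecewise linear problem (1) with matrix $A$ and every $\omega_0$, almost surely $\omega_k$ converges to some $\omega^*\in\Omega^*$, and

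$$|\omega_k-\omega^*|\le\varepsilon_k\qquad\text{for all sufficiently large }k .$$

In particular, fix piecewise linear $f,g$, a starting point, and any distribution of data $X$ for which (1) is solvable. By Fubini's theorem, one deterministic parameter sequence attains the rate $\varepsilon_k$ for almost every $X$.

Our last result gives two limits on further improvement.

**Proposition 1.**

(a) For all $m,d$, there is a piecewise linear problem such that all parameters in $\mathcal S(0,A)$, started at $\omega_0=0$, give $\operatorname{dist}(\omega_k,\Omega^*)\ge1$ for $k<\min\{m,d\}$.

(b) Fix $A$, positive numbers $b_k$, and a sequence $1=\delta_0>\delta_1>\cdots$ tending to $0$. There are a separable problem and a starting point such that all parameters with $\max\beta_k\le b_k$ give $\operatorname{dist}(\omega_k,\Omega^*)\ge\delta_k$ for all $k$.

By (a), the depth in Theorem 2 has the optimal order. By (b), Theorems 1 and 2 fail if the penalties must be bounded, or must be fixed before the problem is known.

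### 4.4 Discussion

Xie et al. state their rate as a per-layer contraction in a parameter-dependent metric. In their construction this metric tends to a fixed one, so their result gives $\operatorname{dist}(\omega_k,\Omega^*)\le C\gamma^k$ under the EBC. That is the conclusion we strengthen. We use the Frobenius norm throughout, so none of the gain comes from changing the metric. We do not claim that the error decreases at every layer.

Theorems 1 and 2 describe what the network can express. Their parameters are constructed from a solution, and we do not prove that training finds them. Theorem 3 uses no such information, but it is asymptotic, and its onset may be very late. All results assume exact arithmetic.

We do not remove the EBC for every instance of (1). The case left open is an objective that couples columns on which some optimal multiplier is rank deficient. Theorem 1 covers such a problem only after vectorization, which replaces $A$ by $I_n\otimes A$ and enlarges the weight matrix.

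## 5. Conclusion

For objectives that are sums over the samples, the learnable parameters of D-LADMM can replace the error bound. For separable objectives they reach every accuracy at depth $O(\min\{m,d\})$. For piecewise linear objectives, every asymptotic rate is attainable without knowledge of the data. Removing Assumption 1 and bounding the onset in Theorem 3 remain open.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

On each block, monotonicity of $\partial\varphi$ gives $\langle\lambda^+-\lambda,E-E^+\rangle\ge0$. Dividing by the block's value of $\beta$ and summing gives $\langle R^+,E-E^+\rangle\ge0$. Hence

$$|R^+|^2\le\langle R^+,R^++E-E^+\rangle=\langle R^+,R+A(Z^+-Z)\rangle,$$

which proves the first claim.

If $W=A$, every point of $\Omega^*$ is fixed by the layer. Nonexpansiveness in (4) gives

$$|Z^+-Z^*|\le|Z-Z^*|+\bar t\alpha(|\lambda-\lambda^*|+\bar t|R|),\qquad|\lambda^+-\lambda^*|\le|\lambda-\lambda^*|+\bar t\alpha|Z^+-Z^*|.$$

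Together with the first claim, these bounds prove the second. ∎

### A.2 Proof of Lemma 4.2

Put $u_k=(Z_k,\lambda_k-R_k)$, so that $u_{k+1}=(Z_{k+1},\lambda_k)$. The optimality condition for $Z_{k+1}$ and the inclusion $AZ_k-R_k\in\partial\varphi(\lambda_k)$ say that

$$H(u_k-u_{k+1})\in M(u_{k+1}),\qquad H=\begin{pmatrix}(\alpha^2+1)I&A^\top\\A&I\end{pmatrix}\succ0 .$$

This is the proximal point iteration in the norm defined by $H$, so $u_k$ converges to a point of $V^*$ (Rockafellar, 1976). Let $c\in V^*$. By firm nonexpansiveness, $|u_k-c|_H$ and $|u_{k+1}-u_k|_H$ are nonincreasing, and $\sum_k|u_{k+1}-u_k|_H^2\le|u_0-c|_H^2$.

The residual $R_k$ is the difference of the second components of $u_{k+1}$ and $u_k$. Therefore $|\omega_k-\hat c|\le C|u_k-c|$. Also $|u_0-c|\le C|\omega_0-\hat c|$. This proves the first two claims.

The same facts show that $M(u_L)$ contains an element of norm at most $C\operatorname{dist}(\omega_0,\Omega^*)/\sqrt L$. In the piecewise linear case, the graph of $M$ is a finite union of polyhedra. By Robinson (1981), there are then $\delta',\kappa'>0$ such that $y\in M(u)$ and $|y|\le\delta'$ imply $\operatorname{dist}(u,V^*)\le\kappa'|y|$. Applying this at $u_L$ proves the last claim. ∎

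### A.3 Proof of Lemma 4.3

Let $G$ be maximal monotone, $\xi\in G(y)$, $t\ge0$ and $x=y+t\xi$. For $t'>0$ we have $y=(I+t'G)^{-1}(y+t'\xi)$. Hence, for every $x'$,

$$|(I+t'G)^{-1}x'-y|\le|x'-x|+|t'-t|\,|\xi|. \tag{5}$$

Apply (5) block by block to each update in (4), where $x,y,t$ are the ideal input, output and step. A variable that the ideal move leaves unchanged has $t=0$. For $t>0$ take $\xi=(x-y)/t$. For $t=0$ take any subgradient at $y$; one exists because ideal pairs stay in $\operatorname{dom}M$.

We use induction over the updates. By Lemma 4.1, the residuals stay bounded as $\eta\to0$. There are three kinds of layer.

- In the layer for $\mathsf P$, both $\beta'\circ R$ and $\beta'\circ AZ^+$ are $O(\eta)$.
- In a layer with $\tau'\le\eta$, the input of the primal proximal map is $Z+O(\eta)$.
- In the second layer for $\mathsf Q$, the extrapolated multiplier is exactly twice the current multiplier minus the previous one, because both layers use the same $\beta'$.

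In each case $|x'-x|=O(\eta)$ by induction, and $|t'-t|\le\eta$. So (5) proves the first claim.

For uniformity, note that moves are Lipschitz. Thus $\xi$ is bounded on bounded sets of starting states when $t>0$. When $t=0$ and the function is polyhedral, $\xi$ can be chosen bounded by its largest finite slope in absolute value. ∎

### A.4 Proof of Lemma 4.4

Choose a word that stays in the ball and ends sufficiently close to $v'$. Pad it to length $T$ with the identity move $\mathsf D(0)$, append $\mathsf D(b)$, and take a sufficiently accurate realization.

Lemma 4.3 and the continuity of $\mathsf D(b)$ give the bound on $v^+$. The final residual is the last change of the multiplier divided by $b$, which gives the bound on $R^+$.

The first $T$ realized pairs lie in the ball. The last is within $(3+2\alpha)r$ of $c$, because $\mathsf D(b)$ fixes $c$ and is $(1+b\alpha)$-Lipschitz. By Lemma 4.1, all residuals are then at most $|R|+C(\alpha,T)r$. ∎

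### A.5 Proof of Lemma 4.5

For $t\ge0$, let $v_t=(Z_t,\lambda_t)=(I+tM)^{-1}v$, with $v_0=v$. This path is continuous by (5), and firm nonexpansiveness gives

$$|v_t-c|^2+|v_t-v|^2\le|v-c|^2. \tag{6}$$

Since $(v-v_t)/t\in M(v_t)$, every cluster point of $v_t$ as $t\to\infty$ lies in $V^*$.

Suppose that $s(\lambda)>0$ and

$$|\lambda_t-\lambda|\le\rho\,s(\lambda). \tag{7}$$

Define $W^\top=A^\top+A^\top(\lambda_t-\lambda)\lambda^\dagger$, where $\lambda^\dagger$ is the pseudoinverse. Then $W^\top\lambda=A^\top\lambda_t$ and $\|W-A\|\le\alpha\rho\le\sigma$. The definition of $v_t$ means

$$Z_t=J^f_t(Z-tA^\top\lambda_t),\qquad \lambda_t=J_t^\varphi(\lambda+tAZ_t).$$

So $\mathsf P(W,t)$ followed by $\mathsf D(t)$ maps $v$ to $v_t$. The intermediate point $(Z_t,\lambda)$ is within $\sqrt2|v-c|$ of $c$.

**Part (a).** The function $s$ is 1-Lipschitz, so $s(\lambda)\ge s(\lambda_c)/2>0$. By (6), condition (7) holds for all $t$. Let $t\to\infty$.

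**Part (b).** Assume $v\ne c$ and put $a=Z-Z_c$. Since $\lambda_c=0$, we have $0\in\partial f(Z_c)$ and $AZ_c\in\partial\varphi(0)$.

*Case 1: $|\lambda|\ge|a|$.* If (7) holds for all $t$, let $t\to\infty$ as before. Otherwise it holds with equality for some $t$. Then (6) gives $|v_t-c|^2\le(1-\rho^2/2)|v-c|^2$, which suffices.

*Case 2: $|\lambda|<|a|$.* Call a point $(Z_c+a',\lambda')$ *favorable* if $a'\ne0$, $\lambda'\ne0$ and

$$\langle\lambda',Aa'\rangle\ge-\tfrac\sigma2|\lambda'||a'|. \tag{8}$$

At such a point take $W=A+\sigma\lambda'a'^\top/(|\lambda'||a'|)$, and put $y=W^\top\lambda'$. Then $\langle y,a'\rangle\ge\frac\sigma2|\lambda'||a'|$ and $|y|\le(\alpha+\sigma)|\lambda'|$. Take $t=\langle y,a'\rangle/|y|^2$. Since $J^f_t$ fixes $Z_c$, the move $\mathsf P(W,t)$ gives

$$|Z^+-Z_c|^2\le|a'-ty|^2\le(1-\rho^2/4)|a'|^2 .$$

In Case 2 we have the strict inequality

$$(1-\rho^2/4)|a|^2+|\lambda|^2<(1-\rho^2/8)|v-c|^2\le(1-\rho^2/16)^2|v-c|^2 .$$

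It is therefore enough to reach, in the sense of $\leadsto_3$, either $V^*$ or a favorable point with $|a'|\le|a|$ and $|\lambda'|\le|\lambda|+\eta$, where $\eta>0$ is sufficiently small.

Let $\lambda(t)=J^\varphi_t(\lambda+tAZ)$, which is continuous for $t\ge0$ by (5). Monotonicity of $\partial\varphi$ between $\lambda(t)$ and $0$ gives

$$|\lambda(t)|^2\le\langle\lambda,\lambda(t)\rangle+t\langle\lambda(t),Aa\rangle. \tag{9}$$

As long as (8) fails for $(a,\lambda(t))$, this implies $0<|\lambda(t)|\le|\lambda|-t\sigma|a|/2$. Hence there is a first $\bar t\ge0$ at which (8) holds, and $|\lambda(\bar t)|\le|\lambda|$. Apply $\mathsf D(\bar t)$. If $\lambda(\bar t)\ne0$, the resulting point is favorable.

Otherwise we are at $(Z,0)$. Apply $\mathsf P(A,t)$ and let $t\to\infty$. The points $J^f_t(Z)$ stay within $|a|$ of $Z_c$, and they have a cluster point $\bar Z$ with $0\in\partial f(\bar Z)$.

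If $A\bar Z\in\partial\varphi(0)$, then $(\bar Z,0)\in V^*$. If not, the move $\mathsf D(t)$ from $(\bar Z,0)$ gives a nonzero $\lambda'$ that tends to $0$ with $t$. Inequality (9) at $(\bar Z,0)$ gives $\langle\lambda',A(\bar Z-Z_c)\rangle>0$, so this point is favorable. ∎

### A.6 Proof of Lemma 4.6

Translate $c$ to $0$, and absorb $Sc$ into the subdifferentials. Then

$$M(v)_i=\Phi_i(v_i)+F_i,\qquad F=Sv,$$

where each $\Phi_i$ is maximal monotone on $\mathbb R$ and $0\in\Phi_i(0)$. The coordinates form two sides, primal and dual, and the force $F_i$ depends only on the side opposite to $i$. A move $\mathsf P(A,\cdot)$ or $\mathsf D(\cdot)$ acts on one side by

$$v_i\leftarrow(I+t_i\Phi_i)^{-1}(v_i-t_iF_i),\qquad t_i\ge0 .$$

Each resolvent is nondecreasing and nonexpansive, and it fixes $0$. Call $i$ *settled* if $0\in\Phi_i(v_i)$. We use three operations.

**Zeroing.** If $v_iF_i>0$, the step $t_i=v_i/F_i$ sets $v_i$ to $0$.

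**Settling.** If $F_i=0$, letting $t_i\to\infty$ brings $v_i$ arbitrarily close to a settled value between $0$ and $v_i$. A coordinate that is already settled does not change.

One move can zero or settle any number of coordinates on one side.

**Probing.** Suppose all products $v_iF_i$ vanish, and $j$ satisfies $F_j\ne0$ and $-F_j\notin\Phi_j(v_j)$. Then $v_j=0$. A step $t>0$ on $j$ alone gives $v_j=\delta$, with $\delta F_j<0$ and $|\delta|\le t|F_j|$. The set

$$\mathcal I=\{i:S_{ji}v_iF_j>0\}$$

is nonempty, because $\sum_iS_{ji}v_iF_j=F_j^2$. For $i\in \mathcal I$, the force was $0$ and is now $-S_{ji}\delta$, which has the sign of $v_i$. A second move therefore zeroes all of $\mathcal I$. Letting $t\to0$ gives $v\leadsto_2v'$, where $v'$ is $v$ with the coordinates in $\mathcal I$ set to zero.

Call a side with $\mu$ coordinates *short*, and the other side *long*. A *sweep* is one move that zeroes every long coordinate with $v_iF_i>0$ and settles every long coordinate with $F_i=0$. After a sweep,

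$$\text{every long }i\text{ has }v_iF_i\le0,\text{ and is settled if }F_i=0. \tag{10}$$

Begin with a sweep, and repeat the following while $v\notin V^*$.

1. If some short $i$ has $v_iF_i>0$, zero it and sweep. This takes two moves.

Otherwise, (10) and $\sum_iv_iF_i=0$ show that all products vanish. Choose $j$ with $-F_j\notin\Phi_j(v_j)$.

2. If $F_j=0$, then $j$ is short by (10). Settle it and sweep. This takes two moves.
3. If $F_j\ne0$ and $j$ is long, probe $j$ and sweep. This takes three moves and zeroes a short coordinate.
4. If $F_j\ne0$ and $j$ is short, probe $j$. This takes two moves and zeroes only long coordinates, so (10) persists.

No completed operation increases the modulus of a coordinate or reverses its sign. Zero coordinates stay zero, and settled coordinates stay settled. So cases 1 and 3 together occur at most $\mu$ times, and case 2 occurs at most $\mu$ times.

After case 4, no term $S_{ji}v_i$ has the sign that $F_j$ had. Hence $F_j$ never takes that sign again, and case 4 occurs at most twice for each short $j$.

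The process therefore ends in $V^*$ after at most $1+3\mu+2\mu+4\mu$ moves. Only the arbitrarily small $\delta$ in a probe can increase a modulus, so all moves can be kept inside the ball. ∎

### A.7 Proof of Lemma 4.7

We keep the notation of A.6, and regard words as maps on $\mathbb R^{m+d}$. Call an instance *conic* if each $\Phi_i$ is the normal cone map of some $\Gamma_i\in\{\{0\},\mathbb R_+,\mathbb R_-,\mathbb R\}$. For the given $A$ there are $4^{m+d}$ conic instances. In each of them, a resolvent with positive step is the projection onto $\Gamma_i$. Hence words are continuous, piecewise linear and positively homogeneous, and $V^*$ is a cone.

**Step 1: localization.** Take a piecewise linear instance and translate $c\in V^*$ to $0$. The graph of each $\Phi_i$ is a finite staircase of horizontal and vertical pieces through the origin. Near the origin it therefore agrees with one of the four conic graphs. This defines the *tangent* conic instance at $c$.

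Near $0$, the two instances have the same solutions. For each fixed step, their resolvents also agree near $0$. Since moves are continuous and fix $0$, each fixed word acts identically in the two instances on a neighborhood of $0$.

It thus suffices to find, for each conic instance, finitely many words $w$ whose sets $w^{-1}(V^*)$ cover $\mathbb R^{m+d}$.

**Step 2: in a conic instance, every point is mapped exactly into $V^*$ by some word.** The moves $\mathsf P(A,1)$ and $\mathsf D(1)$ bring any point into $\prod_i\Gamma_i$, where it then remains. Consider the pair consisting of the number of nonzero primal coordinates and the number of nonzero dual coordinates. We show that if $v\notin V^*$, some word decreases this pair lexicographically.

If some $v_iF_i>0$, zero that coordinate. Otherwise all products vanish. Choose $j$ with $-F_j\notin\Phi_j(v_j)$. Normal cones contain $0$, so $F_j\neq0$ and $v_j=0$. Make the first move of a probe with $t=1$, giving $v_j=\delta$. Below, $F_j$ and $\mathcal I$ keep their values from before this move.

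If $j$ is dual, zero $\mathcal I$. This lowers the number of nonzero primal coordinates.

If $j$ is primal, choose $i\in \mathcal I$ and zero $\mathcal I\setminus\{i\}$. Write $\ell=\lambda_i$. Now $(AZ)_i=A_{ij}\delta$, $A_{ij}\ell F_j>0$ and $\delta F_j<0$. We apply a move $\mathsf Q$ whose only nonzero steps are $\beta_i$ and $\tau_j$.

Take $\beta_i=-\ell/(A_{ij}\delta)>0$, so that $\lambda'_i=0$. All of $\mathcal I$ is then zero in $\lambda'$, so $(A^\top\lambda')_jF_j\le0$. Consequently

$$h=\big(A^\top(2\lambda'-\lambda)\big)_j=(A^\top\lambda')_j-A_{ij}\ell$$

has the sign of $\delta$, and $|h|\ge|A_{ij}\ell|$. Take $\tau_j=\delta/h>0$. Then

$$\tau_j\beta_iA_{ij}^2=|A_{ij}\ell|/|h|\le1,$$

so the move is allowed. It returns $Z_j$ to $0$, hence $(AZ')_i=0$ and $\lambda_i''=0$. The net effect is to zero $\mathcal I$ and leave $Z$ as it was, so the pair decreases.

**Step 3: finitely many words suffice.** We prove the following claim by induction on $k$, for all conic instances at once: every finite union $U$ of polytopes of dimension at most $k$ is covered by finitely many sets $w^{-1}(V^*)$. The case $k=-1$, where $U$ is empty, is trivial.

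Let $x\in U$. By Step 2, some word $w$ has $c=w(x)\in V^*$. Since $w$ is piecewise linear, $w(U)$ is a finite union of polytopes of dimension at most $k$. Near $c$, it is contained in $c+U'$, where $U'$ is a finite union of polyhedral cones of dimension at most $k$.

The intersection of $U'$ with the boundary of $[-1,1]^{m+d}$ is a finite union of polytopes of dimension at most $k-1$. Apply the induction hypothesis to this set in the tangent instance at $c$. By homogeneity, we obtain words $w_1,\dots,w_N$, which we take to include the empty word, such that each point of $U'$ is sent to a solution of the tangent instance by one of them.

By Step 1, every point of $U$ sufficiently close to $x$ is sent into $V^*$ by $w$ followed by one of $w_1,\dots,w_N$. Compactness of $U$ completes the induction.

Finally, take $U=[-1,1]^{m+d}$ and use homogeneity. Let $\mathcal W$ be the union of the resulting sets of words over all conic instances. ∎

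### A.8 Proof of Theorem 1

The set $V^*$ is the product of the solution sets of the groups. Say that $c\in V^*$ *anchors* $v$ if, on each group, the hypothesis of Lemma 4.5(a) or (b) holds. By Assumption 1, each $c\in V^*$ anchors all points sufficiently close to it. By Lemma 4.2, finitely many plain layers therefore lead to a regular state anchored by some $c^0\in V^*$.

We continue in rounds $p=0,1,\dots$. Suppose that round $p$ starts at a pair $v$ anchored by $c^p$, with $|v-c^p|\le r_p$ and $r_p>0$. Apply Lemma 4.5 to the groups one after another, with zero steps on the other groups. This gives $v\leadsto_{4q}v'$ in the open ball of radius $2r_p$ about $c^p$.

Define $c^{p+1}$ to equal $v'$ on the groups where $v'$ is a solution, and to equal $c^p$ on the others. Each group of the second kind is a single column with zero multiplier in $c^p$. We have

$$|v'-c^{p+1}|\le(1-\rho^2/16)r_p,\qquad|c^{p+1}-c^p|\le2r_p .$$

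Apply Lemma 4.4 with $b=\rho^2/(64(1+\alpha))$. The map $\mathsf D(b)$ acts group by group, fixes solutions, and is $(1+b\alpha)$-Lipschitz. Hence, for small $\eta$, the new pair $v^+$ is anchored by $c^{p+1}$, and

$$|v^+-c^{p+1}|\le(1+b\alpha)|v'-c^{p+1}|+\eta,\qquad|R^+|\le\frac{2+\alpha}{b}|v'-c^{p+1}|+\eta. \tag{11}$$

**Part (i).** We have $(1+b\alpha)(1-\rho^2/16)<1-\rho^2/32$. So we can maintain $r_p=r_0(1-\rho^2/32)^p$, with $|R|\le Cr_p$ at the start of round $p$.

The centers converge to some $c^\infty\in V^*$, and $|c^p-c^\infty|\le Cr_p$. By Lemma 4.4, every state of round $p$ is within $Cr_p$ of $\omega^*=\hat c^\infty$. Each round has $4q+1\le5q$ layers, which gives the stated rate.

**Part (ii).** Now only Lemma 4.5(a) is used, so $v'=c^{p+1}$ in every round. By (11), we can make $|v^+-c^{p+1}|$ and $|R^+|$ at most any prescribed $r_{p+1}\in(0,r_p/2]$.

Every state of round $p\ge1$ is then within $Cr_p$ of the limit $\omega^*$, where $C$ depends only on $\alpha$ and the length of a round. Choose $r_p$ so that $Cr_p\le\varepsilon_k$ for all indices $k$ in round $p$. Let $K$ be the index at which round $0$ ends. It does not depend on $(\varepsilon_k)$. ∎

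### A.9 Proof of Theorem 2

With $W=A$, both the layer and its admissibility condition decouple over the columns. Replacing $\varepsilon_k$ by $\varepsilon_k/\sqrt n$, we may assume $n=1$.

One plain layer makes the state regular. Choose any $c^0\in V^*$ and any $r_0>|v-c^0|$. In round $p$, Lemma 4.6 gives $v\leadsto_{9\mu+1}c^{p+1}\in V^*$ in the open ball of radius $2r_p$ about $c^p$. By Lemma 4.4 with $b=1$, a total of $9\mu+2$ layers make $|v^+-c^{p+1}|$ and $|R^+|$ as small as we wish.

Choose the radii as in the proof of Theorem 1(ii). The required bound then holds from the end of round $0$, which is layer $9\mu+3$. ∎

### A.10 Proof of Theorem 3

**Construction.** Pad the words of $\mathcal W$ with $\mathsf D(0)$ so that their realizations have equal length. Draw $w_1,w_2,\dots$ independently and uniformly from $\mathcal W$.

Stage $p\ge1$ consists of $L_p=p^p$ plain layers, followed by an $\eta_p$-realization of $w_p$ with $\mathsf D(1)$ appended. The stage lengths are deterministic, so we may set

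$$\eta_p=\frac1p\min\big(\{1\}\cup\{\varepsilon_k:\text{layer }k\text{ lies in stages }1,\dots,2p+1\}\big).$$

All columns use the same steps, and these are bounded in terms of $A$. The columns evolve separately, so it suffices to prove $|\omega_k-\omega^*|=o(\varepsilon_k)$ almost surely when $n=1$.

**Convergence for every draw.** Let $d_p$ be the distance to $\Omega^*$ at the start of stage $p\ge2$. By Lemmas 4.1 and 4.2, all states in this stage are within $Cd_p$ of the solution nearest to its start.

In particular $d_{p+1}\le Cd_p$, so $d_p/\sqrt{L_p}\to0$. For large $p$, the last claim of Lemma 4.2 therefore applies, and together with Lemma 4.1 it gives

$$d_{p+1}\le C\kappa\,d_p/\sqrt{L_p}\le d_p/2 .$$

Hence $\omega_k$ converges to some $\omega^*\in\Omega^*$. Moreover, for large $p$,

$$|\omega_k-\omega^*|\le Cd_p\quad\text{for all }k\text{ in stage }p\text{ or later}. \tag{12}$$

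**The rate.** Let $v^p$ be the pair after the plain layers of stage $p$. It is determined by $w_1,\dots,w_{p-1}$. Call stage $p$ *successful* if $w_p(v^p)\in V^*$, or if no word of $\mathcal W$ maps $v^p$ into $V^*$.

Given the past, a stage is successful with probability at least $1/\#\mathcal W$. So the probability that none of the stages $p,\dots,2p-1$ is successful is at most $(1-1/\#\mathcal W)^p$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $p$.

Since $v^p$ converges to a point of $V^*$, Lemma 4.7 shows that every sufficiently late successful stage has $w_p(v^p)\in V^*$. By the uniform form of Lemma 4.3, the pairs before and after the last layer of that stage are both within $O(\eta_p)$ of this solution. The final residual is the difference of their multipliers. Thus $d_{p+1}=O(\eta_p)$.

Now let $k$ lie in a sufficiently late stage $p'$. There is a successful stage $p$ with $\lfloor p'/2\rfloor\le p<p'$, so that $p'\le2p+1$. By (12),

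$$|\omega_k-\omega^*|\le Cd_{p+1}=O(\eta_p)=O(\varepsilon_k/p)=o(\varepsilon_k).\qquad∎$$

### A.11 Proof of Proposition 1

**Part (a).** Let $n=1$ and $f=0$, let $g$ be the $\ell_1$ norm, and let $X$ be the first unit vector. Set $A_{ii}=1$ for $i\le\mu$ and $A_{i+1,i}=-1$ for $i<\mu$, with all other entries zero. The optimal value is $0$, and in every solution the first $\mu$ entries of $Z$ equal $1$.

By induction on (2) with $W_k=A$, the vector $Z_k$ is supported on the first $k$ entries, and $E_k,\lambda_k$ are supported on the first $k+1$. So the $\mu$-th entry of $Z_k$ is zero for $k<\mu$.

**Part (b).** Choose an odd, continuous, strictly increasing and unbounded function $\psi'$ with

$$\psi'(\delta_{k+1})\le(\delta_k-\delta_{k+1})/b_k\qquad\text{for all }k .$$

To obtain one, pick positive values below these bounds that decrease strictly to $0$, and interpolate linearly. Let $\psi$ be its primitive with $\psi(0)=0$.

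Take $n=1$ and $X=0$, let $f$ be the indicator of $\{0\}$, and put $g(E)=\sum_i\psi^*(E_i)$. Then $\Omega^*=\{0\}$. Start with $Z_0=0$, $E_0=0$ and all entries of $\lambda_0$ equal to $1$.

Whatever the parameters, $Z_k=0$. By (4), each entry $\ell_k$ of $\lambda_k$ satisfies $\ell_k=\ell_{k+1}+t_k\psi'(\ell_{k+1})$ with $0<t_k\le b_k$. If $\ell_{k+1}<\delta_{k+1}$, then

$$\ell_k<\delta_{k+1}+b_k\psi'(\delta_{k+1})\le\delta_k .$$

Since $\ell_0=\delta_0$, induction gives $\ell_k\ge\delta_k$ for all $k$. ∎
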